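\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{On the Limits of LRU Cache Cascades and Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A LISP site can hold its miss rate constant with a map-cache of constant size,
but its signaling load then grows with its traffic. The usual remedy is to pass
the misses through further caches. In this paper we determine how much this can
achieve when the caches use LRU, start empty, have at most $k$ entries each and
keep a copy of every answer, while their number is unlimited. For a cascade and
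\emph{every} reference string, the stack distances of the hits have mean at most
$2k-1$, and at most a fraction $10(1-1/k)^{K-8k}$ of them exceed $K$. The first
bound is exact and the second is tight up to an absolute constant. Hence one LRU
cache with $k\ln(1/\varepsilon)+O(k)$ entries has a miss rate at most
$\varepsilon$ above that of any cascade. For trees serving $n$ equally loaded
sites, with independent references and Zipf popularity of exponent $\alpha>1$ on
an infinite catalog, the best miss rate over all shapes and depths is
$\Theta((k\log 2n)^{1-\alpha})$, uniformly in $k$ and $n$. No approximation of
LRU is used.
\end{abstract}

\section{Introduction}\label{sec:intro}

Architectures that separate location from identity, such as
LISP~\cite{rfc6830}, rely on caches of mappings at the edge of the network.
Coras, Domingo-Pascual and Cabellos-Aparicio~\cite{coras} argued that if the
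popularity of destinations is a fixed Generalized Zipf (GZipf) law, and accounts
for temporal locality, then the cache size needed for a given miss rate does not
grow with the number of users. They also observed that the load on the mapping
system does grow, linearly, unless caches are arranged in cascades or
hierarchies. They did not analyze that option.

The same option is used in Web proxies, storage systems and content networks.
It has long been observed that the later caches of a chain are less effective
than the first~\cite{muntz,williamson}. The available theory, however, assumes a
stochastic model of the traffic and proceeds one level at a time, usually after
replacing LRU by a timer. It does not say whether many small gains can add up to
a large one. We therefore ask: \emph{how much can arbitrarily many LRU caches of
size $k$ achieve?}

We answer this for initially empty caches that keep a copy of every answer
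passing through them. For cascades we assume nothing about the traffic. Although
$L$ caches have room for $kL$ entries, we find that the references they serve
have mean stack distance at most $2k-1$, whatever $L$ is, and that these
distances have an exponential tail of scale $k$ (Theorem~\ref{thm:cascade}). A
single LRU cache with $\lceil k(\ln(1/\varepsilon)+11)\rceil$ entries thus has a
miss rate at most $\varepsilon$ above that of any cascade, on any trace, whereas
fewer than $(k-1)(\ln(1/\varepsilon)+1)$ entries do not always suffice. If the
miss curve of the trace falls no faster than a power law, as do those measured
in~\cite{coras}, then any number of caches of size $k$ in series improve on the
first one by only a constant factor.

Merging the traffic of different sites does help, but only logarithmically.
Under independent references, with any popularity law, the hit rate of a tree is
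at most five times the popularity of the top $\lceil k(2+H)\rceil$ destinations,
where $H\le\log_2n$ is the entropy of the division of traffic among the $n$
sites (Theorem~\ref{thm:tree}). For equally loaded sites and Zipf-like laws with
exponents above $1$ on an infinite catalog, we determine the miss rate of the
best tree up to constant factors. It is that of a single cache holding the
$k\lceil\log_22n\rceil$ most popular destinations (Theorem~\ref{thm:opt}).

Section~\ref{sec:background} defines the systems under study. In
Section~\ref{sec:model} we state the assumptions, derive the bounds and discuss
what they mean for signaling. Section~\ref{sec:tight} gives matching
constructions. We review earlier work in Section~\ref{sec:related} and conclude
in Section~\ref{sec:conclusions}.

\section{Cache Hierarchy Background}\label{sec:background}

A LISP ingress router looks up the destination prefix of each packet in its
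map-cache. If the lookup fails, it sends a Map-Request towards the mapping
system. Caches placed along the way may answer the request, and the signaling
load consists of the requests that none of them answers. Nothing below depends
on other details of the protocol.

A \emph{hierarchy} is a finite rooted tree whose leaves are \emph{sites} and
whose other nodes are caches. A reference issued by a site visits the caches on
the path to the root, and stops at the first one that stores its destination.
It is a \emph{hit} if there is such a cache and a \emph{miss} otherwise. Every
visited cache makes the destination its most recently used entry, evicting its
least recently used entry if it needs room. This rule is known as
leave-copy-everywhere. A \emph{cascade} is a hierarchy with one site, so that
the input of each cache after the first is the output, or string of misses, of
the preceding one.

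\section{Cache Model}\label{sec:model}

We begin with notation and assumptions. We then reduce a cascade to a sequence
of elementary operations on strings, in which the number of levels no longer
appears, and use the reduction to bound its performance. Finally we turn to
hierarchies.

\subsection{Reference Strings and Assumptions}

Traffic is a string $r_1,\dots,r_N$ of destinations. We identify a reference
with its position, and intervals such as $(a,b)$ are sets of positions. If $a$
is the last reference to $r_s$ before $s$, the \emph{gap} of $s$ is $(a,s)$, and
the \emph{stack distance} $d(s)$ is one plus the number of distinct destinations
in the gap. A first reference has $d(s)=\infty$. An initially empty LRU cache of
size $K$ serves $s$ exactly when $d(s)\le K$~\cite{mattson}. We write $m(K)$ for
its miss rate, that is, the fraction of references with $d(s)>K$, and $\bar m$
for the miss rate of the cascade or hierarchy under study.

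The following holds throughout, and is all that we need for cascades.

\begin{assumption}\label{as:cache}
All caches are initially empty and have at most $k$ entries, where $k\ge2$.
Entries do not expire, and each reference is resolved before the next is issued.
\end{assumption}

We set $\theta=k/(k-1)$. For hierarchies we also use the Independent Reference
Model. Let $p_1\ge p_2\ge\cdots$ be a probability distribution on destinations
and let $\tau(K)=\sum_{x>K}p_x$.

\begin{assumption}\label{as:irm}
Each reference comes from site $u$ with probability $w_u>0$. Its destination is
drawn from $p$, independently of its site and of the sites and destinations of
all earlier references.
\end{assumption}

We write $H=\sum_uw_u\log_2(1/w_u)$. The last assumption is used only to obtain
matching orders of growth for hierarchies.

\begin{assumption}\label{as:zipf}
There are constants $1<\alpha\le\beta$ and $\Gamma\ge1$ such that
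$\Gamma^{-1}(i/j)^\beta\le p_j/p_i\le\Gamma(i/j)^\alpha$ for all integers
$1\le i\le j$.
\end{assumption}

This covers Zipf laws with exponent above $1$, as well as GZipf laws whose
power-law regimes have rank exponents in $[\alpha,\beta]$, wherever the
crossovers lie. Comparing $\tau(K)$ with $Kp_{2K}$ and with an integral gives
\begin{equation}\label{eq:tau}
\frac{Kp_K}{2^\beta\Gamma}\le\tau(K)\le\frac{\Gamma Kp_K}{\alpha-1},
\qquad\text{and hence}\qquad
\tau(i)\le C\,(j/i)^{\beta-1}\tau(j)\quad(1\le i\le j).
\end{equation}
Here and below, $C$ denotes a constant that depends only on
$\alpha,\beta,\Gamma$ and may change from line to line.

\subsection{A Cascade as a Sequence of Local Deletions}

Call the deletion of a reference from a string \emph{local} if at most $k-1$
references of that string separate it from an earlier reference to the same
destination. Note that this counts references, not distinct destinations.

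\begin{lemma}\label{lem:local}
The hits of a cascade can be deleted from its input one at a time so that every
deletion is local.
\end{lemma}

\begin{proof}
It suffices to treat one cache, of size $k'\le k$. Mark its hits. In the gap of
a marked reference, call a reference \emph{spare} if it is marked and is not the
first reference to its destination in that gap. We maintain the property
\begin{equation}\label{eq:star}
\text{the gap of every marked reference has at most $k-1$ references that are
not spare.}
\end{equation}
It holds initially. Indeed, such a gap has at most $k'-1$ destinations, so every
repetition within it has stack distance less than $k'$ and is marked.

Let $s$ be the last marked reference. Delete the spare references of its gap
from left to right, and then delete $s$. When a spare reference is deleted, the
part of the gap to its left has at most $k-1$ references, one of which has the
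same destination. When $s$ is deleted, its whole gap has at most $k-1$
references. So all these deletions are local.

Whenever this round deletes a reference, it also deletes every later marked
reference to the same destination. A surviving marked reference therefore keeps
all earlier references to its destination. It follows that its gap keeps its
left end, and that surviving spare references remain spare. Thus
(\ref{eq:star}) persists, and we repeat until nothing is marked.
\end{proof}

Fix such an order of deletions. The \emph{height} $h(s)$ of a hit is the number
of the step at which it is deleted, and misses have height $\infty$. Distinct
hits have distinct heights. The words \emph{higher} and \emph{lower} always
denote strict inequalities of heights. The \emph{parent} $\pi(s)$ of a hit $s$
is the last reference to $r_s$ before $s$ that is higher than $s$. The other
references present when $s$ is deleted are exactly the higher ones, so the
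parent exists and
\begin{equation}\label{eq:parent}
\text{at most $k-1$ references in $(\pi(s),s)$ are higher than $s$.}
\end{equation}

\subsection{The Cost of Retaining Many Destinations}

A cascade can retain many more than $k$ destinations, but only if the traffic
keeps refreshing them. Each refresh ages the entries below it, which must then
be refreshed in turn. We now show that the resulting cost is exponential.

A hit $a$ is \emph{alive} at a position $t\ge a$ if at most $k-1$ references in
$(a,t]$ are higher than $a$. Let $A(t,h)$ be the set of destinations of the hits
that are alive at $t$ and have height less than $h$.

\begin{lemma}\label{lem:cost}
Let $t_0\le t_1\le t$, and suppose that $I=[t_0,t_1]$ contains at least $2k-1$
references of height at least $h$. Suppose that $\ell$ destinations in $A(t,h)$
have no reference of height at least $h$ in $[t_0,t]$. Then $I$ contains at
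least $k(\theta^\ell-1)$ hits of height less than $h$.
\end{lemma}

\begin{proof}
For each of the $\ell$ destinations, take a hit to it that is alive at $t$ and
has height less than $h$. Follow parents from this hit until the position is
less than $t_0$. This is possible because all references to the destination in
$[t_0,t]$ have height less than $h$, and so are hits. We obtain a \emph{chain}
\[
a_0<t_0\le a_1<\dots<a_f\le t,\qquad \pi(a_i)=a_{i-1},
\]
that ends in the chosen hit $a_f$. Possibly $f=0$.

For $x\in[t_0,t+1]$, let $a_i$ be the last element of the chain that is less
than $x$. The \emph{level} of the chain at $x$ is $h(a_{i+1})$ if $i<f$, and
$h(a_f)$ if $i=f$. Its \emph{counter} is the number of references in $(a_i,x)$
whose height exceeds this level. By (\ref{eq:parent}), and since $a_f$ is alive
at $t$, counters lie between $0$ and $k-1$. The levels of the chains are
distinct, less than $h$, and nonincreasing in $x$.

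At each $x$, rank the chains by increasing level, let $c_j$ be the counter of
the chain of rank $j$, and put
\[
\Phi(x)=\sum_{j=1}^{\ell}\omega_jc_j,\qquad \omega_j=\frac{\theta^{j-1}}{k-1}.
\]
Since $\omega_1+\dots+\omega_j=\theta^j-1$, we have
$0\le\Phi\le(k-1)(\theta^\ell-1)$. Consider the step from $x$ to $x+1$.

If $x$ is on no chain, the levels are unchanged and no counter decreases. If in
addition $h(x)\ge h$, every counter increases by one and $\Phi$ increases by
$\theta^\ell-1$.

If $x$ is on the chain of rank $j$, then $h(x)$ is the level of that chain. The
counters of the chains of smaller rank increase by one, which adds
$\theta^{j-1}-1$. The chain's own counter drops to zero, which subtracts at most
$(k-1)\omega_j=\theta^{j-1}$. The chain may then move to a smaller rank, pushing
others to larger ranks. This cannot decrease $\Phi$, because its counter is zero
and the weights increase. In all, $\Phi$ decreases by at most $1$.

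References of $I$ with height at least $h$ are on no chain. So if $c$ references
of $I$ are on chains, then $(2k-1)(\theta^\ell-1)-c\le(k-1)(\theta^\ell-1)$,
which gives $c\ge k(\theta^\ell-1)$.
\end{proof}

Lemma~\ref{lem:cost} does not yet limit the number of hits with a large stack
distance, since many of them might share the same costly interval. To rule this
out we identify a sparse set of hits to which they can be charged.

Fix $\ell\ge1$ and let $T=\lceil k(\theta^\ell-1)\rceil$. A hit $g$ is a
\emph{peak} if
\begin{enumerate}
\item[(a)] at most $2k-3$ of the $T$ hits that precede $g$ (or of all the
preceding hits, if there are fewer) are higher than $g$, and
\item[(b)] at least $T$ hits follow $g$, and at most $k-1$ of the next $T$ are
higher than $g$.
\end{enumerate}

\begin{lemma}\label{lem:peaks}
If there are $S$ hits, there are at most $3kS/T$ peaks. If
$|A(t,h)|\ge\ell+6k$, then at least $k$ peaks of height less than $h$ are alive
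at $t$.
\end{lemma}

\begin{proof}
There are no peaks if $S\le T$. Otherwise they are among the first $S-T$ hits,
which we split into at most $S/T$ blocks of at most $T$ consecutive hits. Within
a block, the lowest peak has at most $2k-3$ peaks before it and $k-1$ after it.
This proves the first claim.

For the second, choose for each destination of $A(t,h)$ a hit that is alive at
$t$ and has height less than $h$. List these as $g_1,g_2,\dots$ by increasing
height. The $g_i$ with $i>\ell+3k$ are the \emph{candidates}. There are at least
$3k$ of them, and $|A(t,h(g))|\ge\ell+3k$ for each candidate $g$.

Suppose that a candidate $g$ violates (a). Let $t_0$ be the $(2k-2)$th last
reference before $g$ that is higher than $g$. Then $[t_0,g]$ has exactly $2k-1$
references of height at least $h(g)$, and $[t_0,t]$ has at most $3k-2$, since
$g$ is alive at $t$. At least $\ell$ destinations of $A(t,h(g))$ avoid these
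references. By Lemma~\ref{lem:cost}, $[t_0,g)$ contains $T$ hits lower than $g$.
But all hits in $[t_0,g)$ are among the $T$ hits that precede $g$, some of which
are higher than $g$. This is a contradiction, so every candidate satisfies (a).

Next suppose that $2k-1$ candidates are among the last $T$ hits in $[1,t]$. Let
$h'$ be the least height of a candidate, and let $t_0$ be the $(2k-1)$th last
reference in $[1,t]$ of height at least $h'$. Lemma~\ref{lem:cost}, applied to
$I=[t_0,t]$, gives $T$ hits in $I$ of height less than $h'$. These are also
among the last $T$ hits in $[1,t]$, which is again a contradiction. Hence at
least $k$ candidates are followed by $T$ or more hits within $[1,t]$. They
satisfy (b) because they are alive at $t$.
\end{proof}

\subsection{Cascade Performance Analysis}

We can now bound the stack distances, measured in the original string, of all
the references that a cascade serves.

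\begin{theorem}\label{thm:cascade}
Under Assumption~\ref{as:cache}, let a cascade of any depth have $S$ hits on any
reference string. Then
\begin{equation}\label{eq:mean}
\sum_{s\text{ a hit}}d(s)\le(2k-1)\,S,
\end{equation}
and for every integer $K\ge0$,
\begin{equation}\label{eq:tail}
\#\{\text{hits $s$ with }d(s)>K\}\le10\,(1-1/k)^{K-8k}\,S.
\end{equation}
\end{theorem}

\begin{proof}
For (\ref{eq:mean}), start from the string of misses and undo the deletions of
Lemma~\ref{lem:local}. We track the sum of the stack distances, in the current
string, of the hits restored so far. Suppose that $s$ is restored and that $a$
is the preceding reference to $r_s$. Then $s$ contributes at most $k$, and no
other reference to $r_s$ has its distance increased. The distance of any other
reference increases by at most one, and only if its gap contains $s$ but not
$a$. Such a gap is opened by one of the at most $k-1$ references between $a$ and
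$s$, and each reference opens at most one gap. So the sum grows by at most
$2k-1$ in each step.

For (\ref{eq:tail}), put $\ell=K-8k$. We may assume $\theta^\ell>10$, since
otherwise the claim is trivial. Call a hit $s$ \emph{long} if $d(s)>K$. All
references to $r_s$ in $(\pi(s),s)$ are lower than $s$. Let $b=b(s)$ be the
highest of them, or let $b=\pi(s)$ if there is none.

\emph{A long hit $s$ satisfies $|A(b,h(s))|\ge\ell+6k$.} The interval $(b,s)$
contains the gap of $s$, and so at least $K$ destinations other than $r_s$.
Discard the destinations of the references in $(b,s)$ that are higher than $s$,
of which there are at most $k-1$. Also discard those of the last $k$ references
in $[1,b]$ that are higher than $s$. At least $K-2k=\ell+6k$ destinations
remain. Let $z$ be one of them and let $a$ be the first reference to $z$ after
$b$. Then $a$ is lower than $s$, so it is a hit, and $\pi(a)\le b$. By
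(\ref{eq:parent}), at most $k-1$ references in $(\pi(a),b]$ are higher than $a$.
If $\pi(a)$ were higher than $s$, then $z$ would therefore have been discarded.
So $\pi(a)$ is a hit lower than $s$, and it is alive at $b$. Thus
$z\in A(b,h(s))$.

By Lemma~\ref{lem:peaks}, we can charge each long hit $s$ to $k$ peaks that are
lower than $s$ and alive at $b(s)$.

\emph{A peak $g$ is charged at most $3k$ times.} Let $s$ be charged to $g$, so
that $g\le b$. Suppose first that $b\ne\pi(s)$ and $h(b)\ge h(g)$. As $g$ is
alive at $b$, the position $b$ is $g$ itself or one of the first $k-1$
references after $g$ that are higher than $g$. Moreover, $s$ is the first
reference to $r_b$ after $b$ that is higher than $b$. This accounts for at most
$k$ hits $s$.

Otherwise, all references to $r_s$ in $(\pi(s),s)$ are lower than $g$. Then $s$
is the first reference after $\pi(s)$ that has the same destination and is
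higher than $g$. It therefore suffices to count the possible positions $\pi(s)$,
all of which are higher than $g$. If $\pi(s)>g$, then $\pi(s)\in(g,b]$, so it is
one of the first $k-1$ references after $g$ that are higher than $g$. If
$\pi(s)<g$, then $b\ne\pi(s)$, so $b$ is lower than $g$, and $\pi(b)=\pi(s)$.
Applying (\ref{eq:parent}) to $b$ shows that $\pi(s)$ is one of the last $k$
references before $g$ that are higher than $g$. This accounts for at most $2k-1$
further hits.

The number of long hits is thus at most three times the number of peaks. By
Lemma~\ref{lem:peaks} it is at most
$9kS/T\le9S/(\theta^\ell-1)\le10\,\theta^{-\ell}S$.
\end{proof}

The proof uses the eviction policy only through (\ref{eq:star}). For example, in
a FIFO cache of size $k'$ the gap of a hit contains at most $k'-1$ misses, and
at most $k'-1$ hits that are the first to their destination in the gap.
Theorem~\ref{thm:cascade} therefore also allows any of the levels to be FIFO
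caches with $2k'-1\le k$.

Returning to LRU, we translate the theorem into miss rates.

\begin{corollary}\label{cor:miss}
Under Assumption~\ref{as:cache}, the following hold for every cascade and every
reference string.
\begin{enumerate}
\item[(i)] If $0<\varepsilon<1$ and $K\ge k(\ln(1/\varepsilon)+11)$, then
$m(K)\le\bar m+\varepsilon$.
\item[(ii)] If the first cache has size $k$, then
$\bar m\ge m(Rk)-10e^{9-R}\,m(k)$ for every integer $R\ge9$.
\item[(iii)] Given $c,\gamma>0$, let $R\ge9$ be an integer with
$20e^{9-R}\le cR^{-\gamma}$. If the first cache has size $k$ and
$m(Rk)\ge cR^{-\gamma}m(k)$, then
$\bar m\ge\frac12m(Rk)\ge\frac12cR^{-\gamma}m(k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A reference with $d(s)>K$ is either a miss of the cascade or is counted in
(\ref{eq:tail}). Since $(1-1/k)^k\le1/e$, this gives (i).

For (ii), a hit $s$ with $d(s)>Rk$ misses the first cache. Each destination in
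its gap either has a reference in the gap that misses the first cache, or was
stored in that cache, together with $r_s$, when the gap began. At most $k-1$
destinations are of the second kind. So in the output of the first cache, $s$
has stack distance greater than $(R-1)k$. Now apply (\ref{eq:tail}) to the rest
of the cascade, which has at most $Nm(k)$ hits. Part (iii) follows from (ii).
\end{proof}

\subsection{Hierarchy Performance Analysis}

In a tree, a reference may also find entries left by other sites. We regard its
walk towards the root as a sequence of guesses at its destination, and first
show that on average it makes few distinct guesses. This step is deterministic.

Fix a set $B$ of destinations. Let $N_u$ be the number of references to $B$ from
site $u$, and let $N_B=\sum_uN_u$. For a reference $s$, let $e(s)$ be the number
of distinct destinations of $B$ that are stored, when $s$ arrives, in the caches
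that it visits without finding $r_s$.

\begin{lemma}\label{lem:guess}
For every hierarchy, every string, every assignment of references to sites and
every positive probability vector $w$ on the sites,
\[
\sum_{s:\,r_s\in B}e(s)\le k\sum_uN_u\Bigl(3+2\log_2\frac1{w_u}\Bigr).
\]
\end{lemma}

\begin{proof}
For a node $v$, let $O_v$ be the string of references to $B$ that $v$ issues, if
it is a site, or that visit $v$ and miss there, if it is a cache. A pair $a<s$
is \emph{close} in a string if both belong to it and at most $k-1$ of its
elements separate them.

Let $r_s\in B$, and let $y\in B$ be stored in a cache $v$ at which $s$ misses.
Let $a$ be the last reference to $y$ that visited $v$ before $s$. Every miss at
$v$ after $a$ inserts a new entry, which cannot be evicted before $y$. So there
are at most $k-1$ such misses between $a$ and $s$. Hence either $a$ was served
by $v$ and $s$ is one of the first $k$ elements of $O_v$ after $a$, or the pair
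$(a,s)$ is close in $O_v$. There are at most $kN_B$ pairs of the first kind. As
$a$ determines $y$, it remains to count the pairs that are close in at least one
$O_v$.

At most $kN_B$ pairs are close at sites. For a cache $v$, let $v^*$ be a child
whose subtree has the largest total $w$-weight. We obtain $O_v$ from $O_{v^*}$
by deleting the references served by $v$ and inserting the elements of $O_v$
that come from other children. A deletion creates at most $k$ new close pairs,
and an insertion at most $2k$. By following the children $v^*$ downwards, we see
that every pair that is close somewhere is close at a site or is created in one
of these operations. Each reference is deleted at most once. A reference from
site $u$ is inserted at most $\log_2(1/w_u)$ times, since the weight of the
subtree that it has reached at least doubles each time. Adding the four
contributions gives the claim.
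\end{proof}

Few guesses are unlikely to find a destination drawn from the tail of the
popularity distribution. This gives a bound that does not involve the shape or
the depth of the tree.

\begin{theorem}\label{thm:tree}
Under Assumptions~\ref{as:cache} and~\ref{as:irm}, for every hierarchy, every
$N$ and every integer $K\ge0$,
\begin{equation}\label{eq:tree}
\E\,\bar m\ge\tau(K)-4k(2+H)\,p_{K+1}.
\end{equation}
In particular, the expected hit rate is at most $5(p_1+\dots+p_K)$ for
$K=\lceil k(2+H)\rceil$.
\end{theorem}

\begin{proof}
Let $B=\{K+1,K+2,\dots\}$, $\tau=\tau(K)$ and $\delta=p_{K+1}$. We may assume
$\delta>0$. Fix $s$, and condition on its site and on all earlier references.
List the distinct destinations of $B$ stored on its path as $y_1,\dots,y_V$, in
the order of the first cache that stores them. The conditional probability that
$s$ is a hit with $r_s\in B$ is $\eta=\sum_ip_{y_i}\le\tau$. As
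$p_{y_i}\le\delta$, we have $V\ge\eta/\delta$ and
\[
\eta^2\le2\sum_ip_{y_i}\sum_{j\le i}p_{y_j}\le2\delta\sum_ii\,p_{y_i}.
\]
If $r_s=y_i$, then $e(s)\ge i-k$. If $r_s\in B$ is not listed, then $e(s)=V$.
The conditional expectation of $(e(s)+k)\ind\{r_s\in B\}$ is therefore at least
\[
\sum_ii\,p_{y_i}+V(\tau-\eta)\ge
\frac{\eta^2}{2\delta}+\frac{\eta(\tau-\eta)}{\delta}\ge\frac{\eta\tau}{2\delta}.
\]
Take expectations and sum over $s$. Since $\E N_u=Nw_u\tau$,
Lemma~\ref{lem:guess} bounds the sum by $kN\tau(4+2H)$. So the expected number
of hits to $B$ is at most $4k(2+H)\delta N$, while the expected number of
references to $B$ is $\tau N$. This proves (\ref{eq:tree}). The last claim
follows from $Kp_{K+1}\le p_1+\dots+p_K$.
\end{proof}

\subsection{Discussion of Asymptotic Performance and Impact}

Corollary~\ref{cor:miss} involves only the miss curve of a single LRU cache,
which can be measured in one pass over a trace~\cite{mattson}. No popularity
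law, independence or stationarity is needed. If the curve falls no faster than a
power law between $k$ and a suitable constant multiple of $k$, part (iii) bounds
the gain of every cascade by a factor that depends only on the constants of that
power law. The miss curves reported in~\cite{coras,corasmodel} are piecewise
power laws. For traffic of this kind, signaling remains proportional to the
number of references however many caches are chained.

For $n$ sites under Assumptions~\ref{as:cache}--\ref{as:zipf}, choose
$K=\lceil2^{\beta+3}\Gamma k(2+\log_2n)\rceil$ in (\ref{eq:tree}). By
(\ref{eq:tau}),
\begin{equation}\label{eq:lower}
\E\,\bar m\ge\tfrac12\tau(K)\ge C^{-1}\tau\bigl(k\lceil\log_22n\rceil\bigr).
\end{equation}
So with caches of fixed size and a fixed load per site, no hierarchy brings the
total signaling below $n$ divided by a power of $\log n$.

These limits come from the way copies are made and not from a lack of memory. A
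chain of $L$ caches that hold disjoint ranges of ranks has miss rate $\tau(kL)$.
To escape the bounds one must leave the model, for instance by using larger
caches, by avoiding duplicates~\cite{wong,gill,lcd}, or by routing requests
according to their destination.

\section{Tightness of the Bounds}\label{sec:tight}

We now give strings that match Theorem~\ref{thm:cascade} and hierarchies that
match (\ref{eq:lower}).

\subsection{Extremal Reference Strings}

\begin{proposition}\label{prop:sharp}
For every $k\ge2$ there is a sequence of strings and of cascades of caches of
size $k$ along which $\bar m\to0$, the mean stack distance of the hits tends to
$2k-1$, and, for each $K\ge k-1$, the fraction of hits with $d(s)>K$ tends to
$(1-1/k)^{K-k+1}$.
\end{proposition}

\begin{proof}
Let $\sigma_L=y_1\cdots y_Lz_1\cdots z_M$ consist of distinct destinations. For
$j=L,\dots,1$, obtain $\sigma_{j-1}$ from $\sigma_j$ by inserting $y_j$ after
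every $(k-1)$th reference that follows the single occurrence of $y_j$. We claim,
by downward induction on $j$, that in $\sigma_j$ every repeated reference to
$y_i$, for $i>j$, has stack distance $k+i-j-1$.

Assume this for $\sigma_j$. Then any $k$ consecutive references of $\sigma_j$
have distinct destinations, so each inserted $y_j$ has stack distance $k$ in
$\sigma_{j-1}$. For $i>j$, each gap of $y_i$ in $\sigma_j$ lies after $y_j$ and
has at least $k-1$ references. It therefore receives a copy of $y_j$, and the
distance grows by one. This proves the claim.

An LRU cache of size $k$ thus turns $\sigma_{j-1}$ into $\sigma_j$. So in a
cascade of $L$ such caches with input $\sigma_0$, the hits of cache $i$ are the
repeated references to $y_i$, and they have $d(s)=k+i-1$. As $M\to\infty$ we
have $|\sigma_j|/M\to\theta^{L-j}$. Hence $\bar m\to\theta^{-L}$, and for
$0\le j\le L$ the fraction of hits with $d(s)>k-1+j$ tends to
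$(\theta^{L-j}-1)/(\theta^L-1)$. Now let $L\to\infty$. These fractions increase
to $\theta^{-j}$, and the mean tends to $k-1+\sum_{j\ge0}\theta^{-j}=2k-1$.
\end{proof}

So the constant in (\ref{eq:mean}) is exact, and (\ref{eq:tail}) is tight up to
the factor $10\,\theta^{7k+1}$, which is bounded by an absolute constant. Also,
$m(K)-\bar m\to\theta^{k-1-K}$ on these strings. Since $\ln\theta\le1/(k-1)$,
the conclusion of Corollary~\ref{cor:miss}(i) can fail for every
$K<(k-1)(\ln(1/\varepsilon)+1)$.

\subsection{Optimal Hierarchies}

In this subsection Assumptions~\ref{as:cache}--\ref{as:zipf} hold, the
references are independent, and their sites are uniform. Only the order of
references matters, so we let each site be a Poisson process of rate $1$.

Extend these processes to the whole time axis, and let each cache output the
references of its input whose stack distance exceeds its size. This defines a
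stationary ergodic system. The system started empty at time $0$ agrees with it
after an almost surely finite time. Indeed, each of its caches sees infinitely
many destinations, and once the two inputs of a cache agree, the outputs agree
after $k$ further distinct destinations. Hence $\bar m$ converges as
$N\to\infty$, almost surely and in mean, to the stationary miss rate. We call
this the \emph{long-run miss rate} and work in the stationary system.

Consider binary trees of caches of size $k$. A cache of level $0$ serves one
site, and a cache of level $j+1$ has two children of level $j$. Write $2^jm_j$
for the output rate of a cache of level $j$, so that $m_0\ge m_1\ge\cdots$.
These outputs are not Poisson, and we control their burstiness by a second
moment. Let $X_j(\Delta)$ be the number of outputs in a time window of length
$\Delta$.

\begin{lemma}\label{lem:base}
There is $\rho_*\le C\tau(k)$ such that $m_0\le\rho_*$ and
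$\E[X_0(\Delta)(X_0(\Delta)-1)]\le\rho_*^2\Delta^2$ for all $\Delta>0$.
\end{lemma}

\begin{proof}
Let $Q(t)$ be the total popularity of the destinations that are not among the
last $k-1$ distinct ones referenced by the site before time $t$. Put
$\rho_*=(\E Q(0)^2)^{1/2}$, so that $m_0\le\E Q(0)\le\rho_*$. By the Mecke
formula for Poisson processes~\cite[Chapter~4]{last}, the factorial moment is
the integral, over $t$ and $t'$ in the window, of the probability that two
references added at $t$ and $t'$, with independent destinations, both miss.
Each added reference raises the stack distance of the other by at most one. So
this probability is at most $\E[Q(t)Q(t')]\le\rho_*^2$.

To bound $\rho_*$, let $i=\lfloor k/2\rfloor$ and $\Delta_0=k/(8\tau(i))$. The
number $W$ of references in $(-\Delta_0,0)$ to destinations of rank above $i$ is
Poisson with mean $k/8$, so
$\Prob(W\ge k/2)\le e^{(e-1)k/8-k/2}\le e^{-k/4}$. If $W<k/2$, this interval has
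at most $k-1$ destinations. Therefore
\[
Q(0)\le\ind\{W\ge k/2\}+\tau(k)+
\sum_{x\le k}p_x\ind\{x\text{ is not referenced in }(-\Delta_0,0)\}.
\]
Minkowski's inequality and $p_xe^{-p_x\Delta_0/2}\le2/(e\Delta_0)$ give
$\rho_*\le e^{-k/8}+7\tau(i)$. Assumption~\ref{as:zipf} gives $p_1\ge1/C$, and
so $\tau(k)\ge k^{1-\beta}/C$. With (\ref{eq:tau}), both terms are at most
$C\tau(k)$.
\end{proof}

Define $Z_0=\rho_*^2$ and $Z_{j+1}=(Z_j+m_j^2)/2$. The output of a cache of
level $j+1$ is a subset of the union of two independent outputs of level $j$.
By induction,
\begin{equation}\label{eq:Z}
Z_j\ge m_j^2,\qquad\E[X_j(\Delta)(X_j(\Delta)-1)]\le Z_j\,(2^j\Delta)^2 .
\end{equation}

\begin{lemma}\label{lem:merge}
If $K\ge k$ and $\tau(K)\le m_j/4$, then
$m_{j+1}\le m_j-km_j^3/(64KZ_j)$.
\end{lemma}

\begin{proof}
Let $a=\lceil k/2\rceil$. Choose a window in which the numbers $X$ and $Y$ of
outputs of the two children each have mean $\mu=am_j^2/(4Z_j)$. By
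(\ref{eq:Z}), $\E[X\ind\{X>a\}]\le\E[X(X-1)]/a\le\mu/4$. Destinations of rank
above $K$ contribute at most $\mu\tau(K)/m_j\le\mu/4$ to $\E X$. Let $X^x$ and
$Y^x$ count the outputs with destination $x$, and put $P=\Prob(X\le a)$ and
$\nu_x=\E[X^x\mid X\le a]$. The average $\nu$ of $\nu_1,\dots,\nu_K$ then
satisfies $PK\nu\ge\mu/2$ and $\nu\le a/K\le1$.

Condition on $X\le a$ and $Y\le a$, which keeps the children independent. The
parent receives at most $k+1$ references in the window, so it serves every
repetition among them. The conditional expected number of repetitions of $x$ is
\[
\E(X^x+Y^x-1)^+=2\nu_x-1+\Prob(X^x=0)^2\ge\varphi(\nu_x),\qquad
\varphi(z)=2z-1+((1-z)^+)^2 .
\]
The function $\varphi$ is convex and equals $z^2$ on $[0,1]$. Removing the
conditioning, the parent serves on average at least
$P^2K\nu^2\ge\mu^2/(4K)$ references in the window, out of $2\mu$. Hence
$m_{j+1}\le m_j(1-\mu/(8K))$, and $a\ge k/2$ gives the claim.
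\end{proof}

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:cache}--\ref{as:zipf} hold, with independent references
whose sites are uniform among $n\ge1$ sites. Let $m^*(n,k)$ be the infimum of
the long-run miss rate over all hierarchies. Then
\[
C^{-1}\tau\bigl(k\lceil\log_22n\rceil\bigr)\le m^*(n,k)\le
C\,\tau\bigl(k\lceil\log_22n\rceil\bigr),
\]
where $C$ depends only on $\alpha,\beta,\Gamma$. In particular,
$m^*(n,k)=\Theta((k\log2n)^{1-\alpha})$ when $p_x\propto x^{-\alpha}$.
\end{theorem}

\begin{proof}
The lower bound is (\ref{eq:lower}). For the upper bound, say that level $j$
\emph{attains} $\rho$ if $m_j\le\rho$ and $Z_j\le2\rho^2$. All later levels then
attain $\rho$ as well.

Suppose that $\rho$ is attained and that $K\ge k$ satisfies $\tau(K)\le\rho/8$.
While the miss rate exceeds $\rho/2$, Lemma~\ref{lem:merge} lowers it by at
least $k\rho/(1024K)$ per level. So it is at most $\rho/2$ after
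$\lceil512K/k\rceil$ levels. Three levels later we have
$Z\le2\rho^2/8+\rho^2/4=2(\rho/2)^2$. Thus $\rho/2$ is attained within $516K/k$
further levels.

By (\ref{eq:tau}) there is an integer $1\le g\le C$ with
$\tau(2K)\ge2^{-g}\tau(K)$ for all $K\ge1$. Let $\rho_i=C_1\tau(2^ik)$, where
the constant $C_1\ge2^{g+3}$ is large enough that $\rho_0\ge\rho_*$. Level $0$
attains $\rho_0$. Once $\rho_i$ is attained, $g$ applications of the preceding
paragraph with $K=2^ik$ show that $2^{-g}\rho_i\le\rho_{i+1}$ is attained within
$516g2^i$ further levels. Hence $m_j\le\rho_i$ whenever $j\ge516g(2^i-1)$. The
largest such $i$ has $2^i\ge(j+1)/(1032g)$, so by (\ref{eq:tau}),
\[
m_j\le C\,\tau(k(j+1))\qquad\text{for all }j\ge0.
\]

Finally, split the sites into groups of distinct sizes $2^j$, where
$j\le J=\lfloor\log_2n\rfloor$. Give each group a binary tree, and attach these
trees to one root cache. By (\ref{eq:tau}) and $(J+1)/(j+1)\le J-j+1$, the
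long-run miss rate is at most
\[
\sum_{j=0}^J2^{j-J}m_j\le
C\,\tau(k(J+1))\sum_{j=0}^J2^{j-J}(J-j+1)^{\beta-1}
\le C\,\tau\bigl(k\lceil\log_22n\rceil\bigr).\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

Stack distances are due to Mattson et al.~\cite{mattson}. For one LRU cache,
Sleator and Tarjan~\cite{st85} proved worst-case bounds relative to an optimal
cache of a different size, and Jelenkovi\'c~\cite{jelenkovic} found the
asymptotic miss rate under Zipf popularity. The approximation of LRU by a timer
goes back to Fagin~\cite{fagin}, and Jiang, Nain and Towsley~\cite{jiang}
justified it for a class of independent stationary request processes. Coras et
al.~\cite{coras,corasmodel} applied working-set theory to a single map-cache.
Our question comes from the remark on signaling in~\cite{coras}.

Muntz and Honeyman~\cite{muntz} and Williamson~\cite{williamson} documented the
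weak performance of caches fed by other caches, and Fayazbakhsh et
al.~\cite{fayaz} found in simulations that caching at the edge obtains most of
the benefit of caching everywhere. Wong and Wilkes~\cite{wong},
Gill~\cite{gill} and Laoutaris, Che and Stavrakakis~\cite{lcd} proposed rules
that reduce duplication between levels. Gill also bounds the hits of any
multi-level policy by those of one optimal cache of the total size. This is the
closest bound for arbitrary strings that we know of. It compares $L$ levels with
a cache of size $kL$, whereas for LRU with leave-copy-everywhere
Corollary~\ref{cor:miss} removes the dependence on $L$.

Stochastic models of interconnected LRU caches include those of Che, Tung and
Wang~\cite{che}, Rosensweig, Kurose and Towsley~\cite{rosensweig} and Bianchi et
al.~\cite{bianchi}, all of which are approximations. Jelenkovi\'c and
Kang~\cite{kang} studied the miss stream of one large cache. Leonardi and
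Torrisi~\cite{leonardi} bounded the hit probability of two caches in series
under the timer approximation, and Berger et al.~\cite{berger} analyzed networks
of timer-based caches exactly. These methods evaluate a given network. We are
not aware of earlier bounds for LRU that are uniform in the depth and valid for
all strings, or of an earlier determination of the best miss rate over all
trees.

Several of our tools are standard. Potential functions are the usual device of
amortized analysis~\cite{st85}. The choice of the children $v^*$ in
Lemma~\ref{lem:guess} is the heavy-path decomposition~\cite{st83}, and the proof
of Theorem~\ref{thm:tree} is a guessing argument in the spirit of
Massey~\cite{massey}.

\section{Conclusions}\label{sec:conclusions}

We asked what an unlimited number of LRU caches of size $k$ can achieve under
leave-copy-everywhere. In series, on any traffic, they improve by at most
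$\varepsilon$ on the miss rate of one cache of size $k\ln(1/\varepsilon)+O(k)$.
In the best tree over $n$ equally loaded sites, with independent references and
Zipf-like popularity of exponents above $1$, they act like one cache of size
$k\log2n$, up to constant factors in the miss rate. In these settings, a
constant cache size per router cannot be combined with a signaling load much
below linear by adding more routers of the same kind.

We have not optimized the constants in (\ref{eq:tail}) and in
Theorem~\ref{thm:opt}. It remains open whether the strings of
Proposition~\ref{prop:sharp} are exactly extremal for the tail, as they are for
the mean, and whether a bound like Theorem~\ref{thm:tree} holds for correlated
traffic.

\end{document}
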